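# A short proof of the lattice theorem for subsumption relative to a bottom clause

Claude

*Autonomous unpublished manuscript*

**Abstract** Tamaddoni-Nezhad and Muggleton showed that the hypotheses bounded by a bottom clause form a lattice under subsumption relative to that clause. They also showed that this lattice is isomorphic to a lattice of atoms and has an ideal refinement operator. We give a short, self-contained proof in their setting, where the bottom clause is finite and flattened and each literal of a hypothesis is tied to one literal of the bottom clause. A hypothesis is described by the literals it selects and the argument positions it equates. Subsumption is then inclusion, least generalisation is intersection, and most general specialisation is union followed by transitive closure. The proof uses neither unification nor anti-unification. An appendix extends the three existence statements to finite bottom clauses with function symbols.

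**Keywords** Inductive logic programming · Bottom clause · Lattices · Equivalence relations · Ideal refinement

## 1 Introduction

Inductive logic programming systems such as Progol (Muggleton 1995) build a bottom clause $\bot$ from an example and search among its generalisations. Tamaddoni-Nezhad and Muggleton (2009), cited below as TM, describe this search by a language $\mathcal L_\bot$ and an order $\succeq_\bot$. In their setting $\bot$ is finite and flattened, and two literals are compared only when they are tied to the same literal of $\bot$. Their main theorem says that $\langle\mathcal L_\bot,\succeq_\bot\rangle$ is a lattice (TM, Theorem 7). Two companion results give an isomorphism with a lattice of atoms (Theorem 9 and Proposition 1) and an ideal refinement operator (Theorem 13).

The original proof treats transitivity, specialisation and generalisation in turn. It aligns the literals of two clauses, applies the unification or anti-unification theorem, and checks the required universal property. Ideal refinement takes five more lemmas and a theorem of Reynolds on chains of atoms.

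We remove the substitutions at the outset. The only freedom in generalising a flattened clause is to drop literals and to give different names to occurrences of one variable. One lemma turns this into a description of $\succeq_\bot$ as inclusion of finite sets. The quasi-order property, both lattice operations, their polynomial cost and ideal refinement all follow from that description. Recording which positions share a variable is an old device. The contribution here is to choose a record that matches the hypothesis space exactly and to base the proof on it.

Section 2 fixes the definitions and Sect. 3 proves the lemma. Section 4 derives the lattice theorem and the isomorphism, and Sect. 5 treats refinement. Earlier work is discussed in Sect. 6, and Sect. 7 concludes. Function symbols are dealt with in the Appendix, which the main text does not use.

## 2 Preliminaries

The terminology for orders follows TM. In particular, a lattice may contain distinct equivalent elements.

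**Definition 1 (Lattice, isomorphism)** Let $\succeq$ be a quasi-order, that is, a reflexive and transitive relation. Write $C\sim D$ if $C\succeq D\succeq C$, and $C\succ D$ if $C\succeq D$ but $D\not\succeq C$.

- A *least general generalisation* (lgg) of $C$ and $D$ is an element $G\succeq C,D$ such that $F\succeq G$ whenever $F\succeq C,D$. A *most general specialisation* (mgs) is defined dually.
- The quasi-order is a *lattice* if every pair has an lgg and an mgs.
- An *isomorphism* is a surjection $f$ between quasi-ordered sets such that $A\succeq B$ if and only if $f(A)\succeq f(B)$.

An isomorphism induces a bijection on $\sim$-classes. It preserves lgg and mgs, since these are defined by the order alone.

**Definition 2 (Ideal refinement operator)** A map $\rho$ from elements to sets of elements is an *ideal refinement operator* if it is

- *locally finite*: each $\rho(C)$ is finite and computable;
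- *proper*: $C\succ D$ for every $D\in\rho(C)$;
- *complete*: if $C\succ D$, finitely many $\rho$-steps lead from $C$ to some $D'\sim D$.

Fix a definite clause $\bot=b_1\vee\dots\vee b_n$ with distinct literals and head $b_1$. As in Sect. 5 of TM, we take $\bot$ to be *flattened*, so that all its arguments are variables. A constant that is to be kept unchanged in hypotheses can be regarded as part of the predicate symbol.

**Definition 3 ($\mathcal L_\bot$)** A clause in $\mathcal L_\bot$ is a family of literals $C=(C_i)_{i\in K_C}$, with $K_C\subseteq\{1,\dots,n\}$, such that some substitution $\theta$ satisfies $C_i\theta=b_i$ for all $i\in K_C$.

**Definition 4 (Subsumption relative to $\bot$)** For $C,D\in\mathcal L_\bot$, we write $C\succeq_\bot D$ if $K_C\subseteq K_D$ and some substitution $\sigma$ satisfies $C_i\sigma=D_i$ for all $i\in K_C$.

*Remark 1* These are Definitions 20–22 of TM in indexed notation. Listing the $C_i$ by increasing index gives their ordered clause, and $K_C$ is the range of its selection function. TM require matched literals to have the same index, as stated after their Definition 21 and used in their Example 11 and Theorem 8.

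*Remark 2* TM define their language to consist of definite clauses. However, they take the empty clause $\square$ as its top element, and their mapping functions also produce clauses without a head. We therefore allow every index set. Corollary 2 covers the two narrower readings.

## 3 Subsumption relative to $\bot$ as inclusion

A *position* is a pair $(i,j)$ naming the $j$-th argument place of $b_i$. Let $P_K$ be the set of positions with $i\in K$. For $C\in\mathcal L_\bot$ and $p=(i,j)\in P_{K_C}$, let $C(p)$ be the $j$-th argument of $C_i$. This is a variable, because one of its instances is. Put

$$E_C=\{(p,q)\in P_{K_C}\times P_{K_C} : C(p)=C(q)\}.$$

The clause $\bot$ itself belongs to $\mathcal L_\bot$, so $\bot(p)$ and $E_\bot$ are defined.

**Definition 5 (Code)** A *code* is a pair $\langle K,E\rangle$, where $K\subseteq\{1,\dots,n\}$ and $E$ is an equivalence relation on $P_K$ with $E\subseteq E_\bot$. Codes are ordered by inclusion in both components.

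**Lemma 1**

1. *For $C,D\in\mathcal L_\bot$, we have $C\succeq_\bot D$ if and only if $K_C\subseteq K_D$ and $E_C\subseteq E_D$.*
2. *The pairs $\langle K_C,E_C\rangle$ with $C\in\mathcal L_\bot$ are exactly the codes.*

*Proof* (1) Both sides require $K_C\subseteq K_D$, so assume this. For $i\in K_C$, both $C_i$ and $D_i$ have the sign and predicate symbol of $b_i$. Thus $C\succeq_\bot D$ says that the assignments $C(p)\mapsto D(p)$, for $p\in P_{K_C}$, define a substitution. They do so exactly when $C(p)=C(q)$ implies $D(p)=D(q)$, that is, when $E_C\subseteq E_D$.

(2) Every $C\in\mathcal L_\bot$ satisfies $C\succeq_\bot\bot$, so $\langle K_C,E_C\rangle$ is a code by (1). Conversely, given a code $\langle K,E\rangle$, choose a different variable $x_{[p]}$ for each class $[p]$ of $E$. Take the literals $b_i$ with $i\in K$ and write $x_{[p]}$ at each position $p$. The substitution $x_{[p]}\mapsto\bot(p)$ is well defined because $E\subseteq E_\bot$. Hence the resulting clause lies in $\mathcal L_\bot$, and its code is $\langle K,E\rangle$. □

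## 4 The lattice structure of $\mathcal L_\bot$

We write $R^+$ for the transitive closure of a relation $R$.

**Theorem 1** *For a finite flattened bottom clause, $\langle\mathcal L_\bot,\succeq_\bot\rangle$ is a lattice. The lgg and the mgs of $C$ and $D$ have, respectively, the codes*

$$\langle K_C\cap K_D,\ E_C\cap E_D\rangle\qquad\text{and}\qquad\langle K_C\cup K_D,\ (E_C\cup E_D)^+\rangle .$$

*Proof* By Lemma 1, $\succeq_\bot$ is a quasi-order. By the same lemma, it suffices to show that these pairs are the largest code contained in the codes of $C$ and $D$, and the smallest code containing them.

The relation $E_C\cap E_D$ is an equivalence relation on $P_{K_C}\cap P_{K_D}=P_{K_C\cap K_D}$ and lies in $E_\bot$. So the first pair is a code, and being the intersection it is the largest.

The relation $(E_C\cup E_D)^+$ is an equivalence relation on $P_{K_C}\cup P_{K_D}=P_{K_C\cup K_D}$. It lies in every transitive relation that contains $E_C$ and $E_D$, including $E_\bot$. So the second pair is a code, and it is the smallest. □

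This completes the proof of the main theorem. The formulas also give TM's efficiency claims.

**Corollary 1** *The lgg of $C$ and $D$ has at most $\min(|K_C|,|K_D|)$ literals. For clauses given with their indices, $\succeq_\bot$ can be decided, and the lgg and mgs computed, in polynomial time.*

*Proof* The lgg has $|K_C\cap K_D|$ literals. If $\bot$ has $m$ positions, a code consists of $n$ bits and a graph on at most $m$ vertices. Encoding, decoding, testing inclusion, forming intersections and unions, and finding connected components each take $O(n+m^2)$ elementary operations. □

*Example 1* We recompute Examples 12 and 13 of TM. Let

$$\bot=p(X,Y)\leftarrow q(X,X),q(Y,Y),r(X,Y),s(X,Y),$$

and number its positions from left to right. The last two rows below are obtained from the first two by Theorem 1.

| | Clause | $K$ | Classes of $E$ |
|---|---|---|---|
| $C$ | $p(X,Y)\leftarrow q(X,X),q(Y,W)$ | {1,2,3} | {1,3,4}, {2,5}, {6} |
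| $D$ | $p(X,Y)\leftarrow q(Z,X),q(Y,Y),r(X,Y)$ | {1,2,3,4} | {1,4,7}, {2,5,6,8}, {3} |
| lgg | $p(X,Y)\leftarrow q(Z,X),q(Y,W)$ | {1,2,3} | {1,4}, {2,5}, {3}, {6} |
| mgs | $p(X,Y)\leftarrow q(X,X),q(Y,Y),r(X,Y)$ | {1,2,3,4} | {1,3,4,7}, {2,5,6,8} |

We turn to the isomorphism with atoms. The map, and the idea of verifying it argument by argument, are those of TM. Regard each signed predicate symbol as a new function symbol, so that literals become terms, and regard $\vee$ as an $n$-ary predicate symbol.

**Definition 6 ($\mathcal A_\bot$ and the map $f$)** Let $\mathcal A_\bot$ be the set of atoms having $\vee(b_1,\dots,b_n)$ as an instance. Write $A\succeq B$ if $A\sigma=B$ for some substitution $\sigma$. For $A=\vee(t_1,\dots,t_n)\in\mathcal A_\bot$, let $f(A)$ be the family of those $t_i$ that are not variables, each with its index $i$.

**Theorem 2** *The map $f$ is an isomorphism from $\langle\mathcal A_\bot,\succeq\rangle$ onto $\langle\mathcal L_\bot,\succeq_\bot\rangle$. Hence these are isomorphic lattices.*

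*Proof* A non-variable $t_i$ is a literal, and the substitution taking $A$ to $\vee(b_1,\dots,b_n)$ shows that $f(A)\in\mathcal L_\bot$. Filling the missing indices of any $C\in\mathcal L_\bot$ with distinct new variables gives an atom of $\mathcal A_\bot$ with image $C$. So $f$ is onto.

Let $B=\vee(u_1,\dots,u_n)\in\mathcal A_\bot$. If $A\sigma=B$, then $u_i=t_i\sigma$ is a non-variable whenever $t_i$ is, so $f(A)\succeq_\bot f(B)$.

Conversely, let $\sigma$ witness $f(A)\succeq_\bot f(B)$. If $t_i$ is a variable, it occurs only once in $A$, because the term $b_i$ occurs only once in $\vee(b_1,\dots,b_n)$. We may therefore set $t_i\sigma=u_i$ for each such $i$ without affecting any other argument. Then $A\sigma=B$. □

## 5 An ideal refinement operator

A code can be enlarged by adding an index or by merging two classes. These are the two steps of the following operator. It is the operator $\rho_1$ of TM, stated on clauses rather than encodings and without steps that return a variant of the same clause.

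**Definition 7 ($\rho$)** For $C\in\mathcal L_\bot$, the set $\rho(C)$ consists of the clauses obtained in one of two ways.

1. Choose $i\notin K_C$. Insert at index $i$ a copy of $b_i$ whose arguments are distinct new variables, named by some fixed rule.
2. Choose $p,q\in P_{K_C}$ with $(p,q)\in E_\bot\setminus E_C$. Replace the variable $C(q)$ by $C(p)$ throughout $C$.

**Theorem 3** *For a finite flattened bottom clause, $\rho$ is an ideal refinement operator for $\langle\mathcal L_\bot,\succeq_\bot\rangle$.*

*Proof* Both steps stay in $\mathcal L_\bot$. Indeed, a substitution $\theta$ witnessing $C\in\mathcal L_\bot$ extends to the new variables in step 1. It still works after step 2, since $C(p)\theta=\bot(p)=\bot(q)=C(q)\theta$.

There are finitely many choices and they can be listed, so $\rho$ is locally finite. Step 1 adds $i$ to $K_C$ and adds the positions of $b_i$ as singleton classes. Step 2 merges the classes of $p$ and $q$. Each strictly enlarges the code, so $\rho$ is proper by Lemma 1.

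Now let $C\succ_\bot D$. If $K_C\ne K_D$, apply step 1 to the least $i\in K_D\setminus K_C$. Otherwise there is a pair $(p,q)\in E_D\setminus E_C$, and we apply step 2 to it. In either case the new code is still contained in the code of $D$, because $E_D$ is an equivalence relation on $P_{K_D}$. There are finitely many codes, so repetition reaches the code of $D$. By Lemma 1, the clause reached is equivalent to $D$. □

**Corollary 2** *Let $\mathcal L'$ be the set of definite clauses in $\mathcal L_\bot$, with or without $\square$. Theorems 1–3 hold for $\mathcal L'$, with $f^{-1}(\mathcal L')$ in place of $\mathcal A_\bot$ and $\rho(C)\cap\mathcal L'$ in place of $\rho(C)$.*

*Proof* Membership in $\mathcal L'$ is the condition "$1\in K$", or the condition "$1\in K$ or $K=\emptyset$". Both are preserved by intersection and union, which gives Theorem 1. An isomorphism restricts to the inverse image of any subset, which gives Theorem 2. The chain in Theorem 3 never removes an index and adds index 1 first if it is missing. So it stays in $\mathcal L'$ when $C,D\in\mathcal L'$. □

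## 6 Related work and discussion

The results proved above are due to Tamaddoni-Nezhad and Muggleton (2008, 2009). The refinement operator descends from Laird (1987), and Badea and Stanciu (1999) used a related operator bounded by a bottom clause.

The original proof of Theorem 1 occupies Lemmas 2–5 and Theorems 3–7 of TM, and imports most general unifiers and the anti-unification theorem. It can be shortened by proving Theorem 2 first and then quoting the lattice theorem for atoms (Plotkin 1970; Reynolds 1970). That route leaves the construction of the lattice operations inside the quoted theorem. The route through Lemma 1 needs neither that theorem nor the passage to atoms, and it also yields Corollary 1 and Theorem 3.

Codes have several close predecessors. Tamaddoni-Nezhad and Muggleton (2000) encode shared variables by a binary binding matrix and interpret bitwise operations as generalisation and specialisation; see Mărginean (2003) for a critical study. Appendix B of TM identifies function-free atoms with partitions, and its Lemma 11 is the single-atom case of our Lemma 1(1). The meet and join of equivalence relations on a fixed set are classical. TM also suggest mapping the whole hypothesis space to a partition lattice, but do not carry this out in that paper. As we recall it, the later thesis of Tamaddoni-Nezhad (2013) develops such morphisms. We have not been able to compare its proofs with ours, and we claim no priority for the connection with partitions.

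The nearest construction is the encoding $\langle K,\theta\rangle$ in Sect. 7 of TM, which is introduced after their lattice theorem. There $\theta$ may bind variables of literals outside $K$, and this prevents an exact correspondence. For $\bot=p(X)\leftarrow q(X)$, with occurrences named $V_1$ and $V_2$, the inequivalent encodings $\langle\{1\},\emptyset\rangle$ and $\langle\{1\},\{V_2/V_1\}\rangle$ both give the clause $p(V_1)$. Thus the isomorphism with the full product in their Theorem 14 does not hold as printed. Requiring $E$ to be an equivalence relation on $P_K$ alone repairs it, and Lemma 1 is the repaired statement.

Finally, TM's requirement that literals be tied to indices is essential. Suppose that we forget the indices and ask only that an instance of one clause be a subsequence of the other. For $\bot=h(X,Y)\leftarrow q(X),r(X),q(Y)$, the clauses $h(U,V)\leftarrow q(W)$ and $h(U,V)\leftarrow r(Z)$ have the common specialisations

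$$h(U,V)\leftarrow q(W),r(Z)\qquad\text{and}\qquad h(U,V)\leftarrow r(Z),q(W).$$

An mgs would contain a $q$-literal and an $r$-literal and would generalise both of these. Its two body literals would have to appear in both orders, so no mgs exists.

## 7 Conclusions

Relative to a finite flattened bottom clause, a hypothesis is determined up to equivalence by a set of indices and an equivalence relation on the corresponding positions. Subsumption is inclusion of these data. The lattice theorem then reduces to two facts about equivalence relations, and ideal refinement reduces to adding one missing index or equality at a time.

## Appendix: Bottom clauses with function symbols

Definitions 3, 4 and 6 make sense when $\bot$ contains arbitrary terms. TM's flattening convention makes this case unnecessary, but the existence statements survive in it. The operation $*$ below is the classical anti-unifier of Plotkin (1970) and Reynolds (1970), in the recursive form associated with Huet (1976); see Cerna and Kutsia (2023) for a survey.

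**Proposition 1** *For any finite bottom clause with distinct literals, flattened or not, $\langle\mathcal L_\bot,\succeq_\bot\rangle$ is a lattice isomorphic to $\langle\mathcal A_\bot,\succeq\rangle$ and has an ideal refinement operator.*

*Proof* Identity and composition of substitutions show that $\succeq_\bot$ is a quasi-order. For a function symbol or signed predicate symbol $g$ of arity $k\ge0$, put

$$g(s_1,\dots,s_k)*g(t_1,\dots,t_k)=g(s_1*t_1,\dots,s_k*t_k).$$

In all other cases let $s*t$ be a variable $z_{s,t}$, with different variables for different pairs.

Given $C$ and $D$, put $G_i=C_i*D_i$ for $i\in K_C\cap K_D$. The substitutions $z_{s,t}\mapsto s$ and $z_{s,t}\mapsto t$ take each $G_i$ to $C_i$ and $D_i$ respectively. Hence $G\in\mathcal L_\bot$ and $G\succeq_\bot C,D$. Suppose that $\alpha$ and $\beta$ witness $F\succeq_\bot C$ and $F\succeq_\bot D$. Define $x\gamma=x\alpha*x\beta$ for the variables $x$ of $F$. Induction on subterms gives $F_i\gamma=F_i\alpha*F_i\beta=G_i$ for all $i\in K_F$. So $G$ is an lgg.

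A clause in $\mathcal L_\bot$ has no more symbol occurrences than $\bot$, and all its non-variable symbols occur in $\bot$. We can therefore list a finite set $S\subseteq\mathcal L_\bot$ containing a variant of every clause. The common specialisations of $C$ and $D$ in $S$ include a variant of $\bot$. Let $M$ be their lgg, formed pairwise. Both $C$ and $D$ generalise all of them, so $C,D\succeq_\bot M$. Thus $M$ is an mgs.

The proof that $f$ is an isomorphism did not use flatness. Finally, $C\mapsto\{D\in S:C\succ_\bot D\}$ is proper and complete. It is locally finite because $S$ is finite and $\succeq_\bot$ is decidable by matching terms. This last step is the standard argument for finite languages (Nienhuys-Cheng and de Wolf 1997). □

## References

Badea, L., & Stanciu, M. (1999). Refinement operators can be (weakly) perfect. In *Inductive logic programming (ILP 1999)*, LNAI 1634 (pp. 21–32). Springer.

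Cerna, D. M., & Kutsia, T. (2023). Anti-unification and generalization: A survey. arXiv:2302.00277.

Huet, G. (1976). *Résolution d'équations dans des langages d'ordre 1, 2, …, ω*. Thèse d'État, Université Paris VII.

Laird, P. D. (1987). *Learning from good data and bad*. PhD thesis, Yale University.

Mărginean, F. A. (2003). Which first-order logic clauses can be learned using genetic algorithms? In *Inductive logic programming (ILP 2003)*. Springer.

Muggleton, S. (1995). Inverse entailment and Progol. *New Generation Computing*, *13*, 245–286.

Nienhuys-Cheng, S.-H., & de Wolf, R. (1997). *Foundations of inductive logic programming*, LNAI 1228. Springer.

Plotkin, G. D. (1970). A note on inductive generalization. In *Machine intelligence 5* (pp. 153–163). Edinburgh University Press.

Reynolds, J. C. (1970). Transformational systems and the algebraic structure of atomic formulas. In *Machine intelligence 5* (pp. 135–151). Edinburgh University Press.

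Tamaddoni-Nezhad, A. (2013). *Logic-based machine learning using a bounded hypothesis space: the lattice structure, refinement operators and a genetic algorithm approach*. PhD thesis, Imperial College London.

Tamaddoni-Nezhad, A., & Muggleton, S. (2000). Searching the subsumption lattice by a genetic algorithm. In *Inductive logic programming (ILP 2000)*, LNAI 1866 (pp. 243–252). Springer.

Tamaddoni-Nezhad, A., & Muggleton, S. (2008). A note on refinement operators for IE-based ILP systems. In *Inductive logic programming (ILP 2008)*, LNAI 5194 (pp. 297–314). Springer.

Tamaddoni-Nezhad, A., & Muggleton, S. (2009). The lattice structure and refinement operators for the hypothesis space bounded by a bottom clause. *Machine Learning*, *76*, 37–72.
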